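\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon_n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Limits of adaptation to smoothness and contamination in semi-functional linear regression with Gaussian curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
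\maketitle

\begin{abstract}
Robust spline estimators for semi-functional linear regression choose their dimension without knowing either the smoothness of the parameters or the proportion $\eps$ of outliers. We determine what any procedure can achieve in that position. We assume centred Gaussian curves independent of the scalar covariate, symmetric unimodal errors, H\"older balls of known radius, and Huber contamination with $\eps$ below a constant. For the prediction distance, and for the uniform error of the nonparametric component, we characterize up to constants all the rates that a single estimator can attain. The minimax rates of several classes are attainable simultaneously if and only if the density of the scalar covariate is known to be as smooth as the smoothest class. Otherwise, among estimators that are rate optimal on clean data over an interval of smoothness values, the best prediction error in an intermediate range of $\eps$ is of order $n^{-1/2}\exp\{\frac12\sqrt{\log n\,\log(n\eps^2)}\}$, which increases with $n$. For the slope, under a Brownian-type covariance, the corresponding rate is $n\eps^3$, and knowing the law of the covariates does not restore the minimax rates. Our estimators are not claimed to be computationally efficient. Finally, an $MM$-estimator that minimizes a robust $BIC$ over dimensions up to $\sqrt{n/\log n}$ can be broken by $O(\sqrt{n\log n})$ outliers, a number that need not affect the prediction rate at all.
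\end{abstract}

\noindent\textbf{Keywords:} Adaptive estimation; Functional Data Analysis; Huber contamination; Minimax lower bounds; Partial Linear Models

\noindent\textbf{AMS Subject Classification:} 62G35; 62G20; 62C20

\section{Introduction}

A nonparametric estimator reaches its best rate only when the amount of smoothing matches the regularity of its target, and that regularity is seldom known. On clean samples this costs little, since data-driven rules such as that of Lepski (1991) can match the rate available to someone who knows it. On contaminated samples the rule faces a harder question. A narrow feature in the data may show that the regression function is rough, or it may be a cluster of outliers.

This question arises in the work of Boente, Salibi\'an-Barrera and Vena (2020) on the model $y=\langle X,\beta_0\rangle+\eta_0(z)+e$, where $X$ is a random curve and $z$ is a real covariate. They expand $\beta_0$ and $\eta_0$ in $B$-splines and fit the coefficients by $MM$-regression. Their Theorem 3.2 states the rate $n^{-r/(2r+1)}\sqrt{\log n}$ in the prediction distance $\pi$. It concerns clean samples, and dimensions chosen according to a known number $r$ of derivatives. In applications they select the dimensions with a robust $BIC$-type criterion, $RBIC$, whose behaviour under outliers they examine by simulation. A theory for this procedure would have to remove both restrictions at once. We ask how far that can be done, by $RBIC$ or by any other method.

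Parts of the problem are understood. Du \textsl{et al.} (2018) studied nonparametric regression when randomly chosen responses are contaminated. Zhao and Wan (2024) considered Lipschitz functions and corrupted observations that may concentrate in a small region, and obtained the contamination exponents that appear below for smoothness one. The $\rho$-estimators of Baraud \textsl{et al.} (2017) are both adaptive and robust, with an additional error of order $\sqrt\eps$ in Hellinger distance whatever the smoothness. The closest work is Liu and Gao (2019). For estimating a density at a point under arbitrary contamination, they showed that one can adapt to the smoothness or to $\eps$, but not to both. Luo and Gao (2024) found a related cost of not knowing $\eps$ for confidence intervals. We do not know of a result that identifies the rates left available when joint adaptation fails, or that decides when it fails in regression.

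We answer both questions for centred Gaussian curves independent of $z$, symmetric unimodal errors, H\"older balls of known radius and small $\eps$. Theorem~\ref{thm:main} gives two inequalities that are necessary and sufficient for a family of rates to be attained by one estimator, with no logarithmic gap. It has two consequences.

First, the impossibility found for densities need not occur in regression. Full adaptation is possible exactly when the density of $z$ is known to be at least as smooth as every class under consideration. The smoothness of this density has no influence on the minimax rates themselves. It matters here because outliers that bend $\eta_0$ locally must also raise the local frequency of $z$.

Second, without such knowledge, optimality on clean data over an interval of smoothness values has an exact price. For $\eps=n^{-\gamma}$, with $\gamma$ in an explicit interval below $1/2$, the best possible squared prediction error is of order
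\[
n^{-1+\sqrt{1-2\gamma}},
\]
even for the smoothest class.

The functional covariate behaves differently. For covariances comparable to the one in the simulations of Boente \textsl{et al.} (2020), we characterize the attainable $L^2$ rates for the slope. Here even complete knowledge of the law of $(X,z)$ does not give full adaptation. We also show by an example that $RBIC$ can fall far short of the limits that we identify.

Our lower bounds use the device, taken from Liu and Gao (2019), of writing a rough clean law as a contaminated smooth one. The main new step is an upper bound, Lemma~\ref{lem:compare}. It shows that the distance between two explanations of the same sample is governed by the \textsl{smaller} of their two contamination levels, apart from what an admissible change of the design density can hide.

Section~\ref{sec:model} sets out the model and builds the estimators. Section~\ref{sec:results} states the results and discusses the assumptions, and Section~\ref{sec:concl} closes with some open questions. The Appendix contains the proofs, none of which relies on the theorems of Boente \textsl{et al.} (2020).

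\section{Model and estimators}\label{sec:model}

A clean observation $(y,X,z)\in\mathbb R\times L^2(0,1)\times[0,1]$ satisfies
\begin{equation}\label{eq:model}
y=\langle X,\beta_0\rangle+\eta_0(z)+e .
\end{equation}
For $s=k+\nu$, with $k\ge0$ an integer and $0<\nu\le1$, let $\|h\|_{(s)}$ be the largest of the numbers $\|h^{(j)}\|_\infty$, $0\le j\le k$, and the $\nu$-H\"older constant of $h^{(k)}$ on $[0,1]$. This norm is non-decreasing in $s$. The class $\mathcal L_r$ of Boente \textsl{et al.} (2020) corresponds to $s=r+1$.

Fix $R>0$, $L\ge5$, $\alpha\in[0,\infty]$, a compact set $\cS\subset(0,\infty)$ with minimum $s_-$ and maximum $s_+$, and a nonempty family $\cG$ of covariance operators with trace at most $L$. For $s\in\cS$, let $\cP_s$ be the set of laws \eqref{eq:model} that satisfy the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1}: $X$, $z$ and $e$ are independent, and $X$ is centred Gaussian with covariance $\Gamma\in\cG$.
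\item\label{A2}: The error has an even density $g$, non-increasing on $[0,\infty)$, with $g(0)\le L$ and $g(1/L)\ge1/L$.
\item\label{A3}: $\beta_0$ and $\eta_0$ belong to $\cH_s=\{h:\|h\|_{(s)}\le R\}$.
\item\label{A4}: The density $f_0$ of $z$ belongs to $\cF_\alpha$. Here $\cF_0$ is the set of densities with values in $[1/2,2]$, $\cF_\alpha=\{f\in\cF_0:\|f-1\|_{(\alpha)}\le R\}$ for $0<\alpha<\infty$, and $\cF_\infty$ contains only the uniform density.
\end{enumerate}

\subsection{Contamination and rate profiles}

We observe $n$ independent copies from $(1-\eps)P+\eps Q$, where $P\in\cP_s$, the law $Q$ is arbitrary, and $0\le\eps\le\eps_0$. The constant $\eps_0\in(0,1/5]$ depends only on $R$, $L$ and $s_+$, and is fixed after Lemma~\ref{lem:slope}. Neither $s$ nor $\eps$ is known.

Write $\|h\|_\Gamma^2=\langle h,\Gamma h\rangle$. Under \ref{A1} the prediction distance is given by
\[
\pi^2(\wh\theta,\theta_0)=\|\wh\beta-\beta_0\|_\Gamma^2+\int_0^1(\wh\eta-\eta_0)^2f_0 .
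\]
We consider three losses, each with a sampling rate $v_n$ and a contamination rate $w$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Loss & & $v_n(s)$ & $w(s,\eps)$\\
\hline
prediction & $\pi(\wh\theta,\theta_0)$ & $n^{-s/(2s+1)}$ & $\eps^{(2s+1)/(2s+2)}$\\
uniform & $\|\wh\eta-\eta_0\|_\infty$ & $(\log n/n)^{s/(2s+1)}$ & $\eps^{s/(s+1)}$\\
slope & $\|\wh\beta-\beta_0\|_2$ & $n^{-s/(2s+3)}$ & $\eps^{s/(s+1)}$\\
\hline
\end{tabular}
\end{center}
In all cases $w(\infty,\eps)=\eps$.

A \textsl{profile} is a sequence of Borel functions $\Psi_n:\cS\times[0,\eps_0]\to(0,\infty)$. It is \textsl{attainable} if there are one sequence of estimators and a constant $C$ such that
\[
\sup_{s\in\cS}\ \sup_{\eps\le\eps_0}\ \sup_{P\in\cP_s}\ \sup_Q\ \Prob\{\text{loss}>C\,\Psi_n(s,\eps)\}\longrightarrow0 .
\]
It is \textsl{clean-optimal} if $\Psi_n(s,0)/v_n(s)$ is bounded in $s$ and $n$.

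\subsection{Estimating the nonparametric component}\label{sec:eta}

Set $(q,N)=(2,n)$ for the prediction loss and $(q,N)=(\infty,n/\log n)$ for the uniform loss. Then $v_n(s)=N^{-s/(2s+1)}$ and $w(s,\eps)=\eps^{(s+1/q)/(s+1)}$. Let $K(t)$ be the smallest power of two that is at least $N^{1/(2t+1)}$, and let $\cK=\{K(t):t\in\cS\}$. For each $K$ we divide $[0,1]$ into $K$ equal cells $I$. A family $(a_I)$ is identified with the corresponding step function, and $f_I$ denotes the mean of a function $f$ on $I$.

A \textsl{candidate} is a tuple $(t,\delta,\eta,f,S)$ with $t\in\cS$, $\delta\in[0,\eps_0]$, $\eta\in\cH_t$, $f\in\cF_\alpha$, and a set $S\subset\{1,\dots,n\}$ of retained observations such that $n-|S|\le2n\delta+\log n$. Define
\[
U_I^+=\frac Kn\#\{i\in S:z_i\in I,\ y_i>\eta(z_i)\},\qquad
U_I^-=\frac Kn\#\{i\in S:z_i\in I,\ y_i\le\eta(z_i)\},
\]
and $E_I^\pm=U_I^\pm-|S|f_I/(2n)$. The candidate is \textsl{admissible} if
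\begin{equation}\label{eq:adm}
\|E^+\|_q\vee\|E^-\|_q\le12\sqrt{K/N}\qquad\text{for every }K\in\cK .
\end{equation}
Thus the retained residuals must have balanced signs, and the retained design points must agree with a density in $\cF_\alpha$.

Given a profile, choose an admissible candidate whose value $\Psi_n(t,\delta)$ is at most twice the infimum over admissible candidates, and let $\wh\eta$ be its third entry. If there is none, set $\wh\eta=0$. Choosing the simplest explanation compatible with the data follows Donoho (1988) and Davies and Kovac (2001), and multiscale sign tests are used by D\"umbgen and Johns (2004).

\subsection{Estimating the slope}\label{sec:beta}

For $K$ a power of two, let $V_K$ be the space of piecewise polynomials of degree less than $\lceil s_+\rceil$ on the $K$ cells, and let $\Pi_K$ be the $L^2$ projection onto $V_K$. For $\beta\in V=\bigcup_KV_K$, put $\pen(\beta)=A\sqrt{(K+\log n)/n}$, where $K$ is the smallest index with $\beta\in V_K$ and $A$ is a large constant depending on $s_+$. Define
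\begin{align*}
T_n(\beta,u,x)&=\frac1n\sum_{i=1}^n\sgn\langle X_i,u\rangle\ \mathbb I\{y_i-\langle X_i,\beta\rangle>x\},\\
D_n(\beta)&=\sup_{u\in V,\,x\in\mathbb R}\big\{|T_n(\beta,u,x)|-\pen(u)\big\}+2\pen(\beta),
\end{align*}
and let $\wt\beta$ minimize $D_n$ over $V$ to within $1/n$. This is a penalized variant of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020), and we analyse it as a minimum distance estimator (Devroye and Lugosi, 2001). For the prediction loss we use the pair $(\wt\beta,\wh\eta)$. All our approximate minimizers can be chosen universally measurable (Bertsekas and Shreve, 1978, Proposition 7.50).

\section{Adaptation results}\label{sec:results}

The main result describes every attainable profile.

\begin{theorem}\label{thm:main}
Assume \ref{A1} to \ref{A4}, and consider the prediction loss or the uniform loss. A profile is attainable if and only if there is $c>0$ such that, for all large $n$, all $s,t\in\cS$ and all $\eps,\delta\in[0,\eps_0]$,
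\begin{align}
\Psi_n(s,\eps)&\ge c\,\{v_n(s)+w(s,\eps)\},\label{eq:i}\\
\Psi_n(t,\delta)+\Psi_n(s,\eps)&\ge c\,w(t\vee\alpha,\eps).\label{eq:ii}
\end{align}
In that case it is attained by the estimators of Section~\ref{sec:model}.
\end{theorem}

Taking $\cS=\{s\}$ shows that $v_n(s)+w(s,\eps)$ is the minimax rate for known $s$, whatever the value of $\alpha$. Condition \eqref{eq:ii} is the only further obstruction. It pairs the smoothness of one situation with the contamination level of another.

\begin{corollary}\label{cor:full}
In the setting of Theorem~\ref{thm:main}, let $s_-<s_+$. The minimax profile $v_n+w$ is attainable if and only if $\alpha\ge s_+$.
\end{corollary}

The convergence rate of Boente \textsl{et al.} (2020) is stated without any smoothness condition on the design. An adaptive version of it would therefore have to cover the case $\alpha=0$. The next result gives the best that is possible whenever $\alpha<s_+$.

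\begin{corollary}\label{cor:price}
Assume \ref{A1} to \ref{A4} with $\cS=[s_-,s_+]$ and $s_\alpha:=s_-\vee\alpha<s_+$, and consider the prediction loss. Put
\[
\beps(t)=n^{-\frac12+\frac1{2(2t+1)^2}} .
\]
There is an attainable clean-optimal profile $\Psi_n^*$ such that every attainable clean-optimal profile is at least a constant multiple of $\Psi_n^*$ for large $n$. For $s\le s_\alpha$ it is the minimax rate. For $s>s_\alpha$,
\[
\Psi_n^*(s,\eps)\asymp
\begin{cases}
n^{-s/(2s+1)}, & \eps\le\beps(s),\\[1mm]
n^{-1/2}\exp\Big\{\tfrac12\sqrt{\log n\,\log(n\eps^2)}\Big\}, & \beps(s)\le\eps\le\beps(s_\alpha),\\[1mm]
\eps^{(2s_\alpha+1)/(2s_\alpha+2)}, & \eps\ge\beps(s_\alpha).
\end{cases}
\]
\end{corollary}

In the middle range the rate does not depend on $s$. It equals the clean rate for the smoothness $\tau$ that solves $\beps(\tau)=\eps$, so contamination caps the smoothness that can be exploited. For fixed $\eps$ this rate increases with $n$. A larger sample obliges a clean-optimal estimator to follow narrower features, and outliers can imitate them.

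For the uniform loss the deterioration is abrupt. If $\alpha\le s_-$ and $\eps$ exceeds a large multiple of $(\log n/n)^{(s_-+1)/(2s_-+1)}$, then \eqref{eq:ii} with $(t,\delta)=(s_-,0)$ forces every attainable clean-optimal profile to be at least of order $\eps^{s_-/(s_-+1)}$, for every $s$.

\subsection{Rates for the slope}

Rates for $\|\wh\beta-\beta_0\|_2$ depend on the covariance. Let $\Gamma_*$ have eigenvalues $j^{-2}$ and eigenfunctions $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$, $j\ge2$. This is the covariance in the simulation study of Boente \textsl{et al.} (2020).

\begin{theorem}\label{thm:slope}
Assume \ref{A1} to \ref{A4}, with any $\alpha\in[0,\infty]$, and consider the slope loss.
\begin{itemize}
\item[a)] Let $\cG=\{\Gamma:\Gamma_*/2\le\Gamma\le2\Gamma_*\}$. A profile is attainable if and only if it satisfies \eqref{eq:i} and \eqref{eq:ii} with $t\vee\alpha$ replaced by $t$. If $\cS=[s_-,s_+]$ with $s_-<s_+$, and $\beps(t)=n^{-(t+1)/(2t+3)}$, the smallest attainable clean-optimal profile is, up to constants,
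\[
\Psi_n^*(s,\eps)\asymp
\begin{cases}
n^{-s/(2s+3)}, & \eps\le\beps(s),\\
n\eps^3, & \beps(s)\le\eps\le\beps(s_-),\\
\eps^{s_-/(s_-+1)}, & \eps\ge\beps(s_-).
\end{cases}
\]
\item[b)] Let $\cG=\{\Gamma_*\}$. Every attainable profile satisfies, for some $c>0$ and all large $n$,
\[
\Psi_n(t,\delta)+\Psi_n(s,\eps)\ge c\,w\big(t,\eps/\sqrt{\log n}\big)\qquad\text{for all }s,t,\eps,\delta .
\]
In particular, $v_n+w$ is not attainable when $s_-<s_+$.
\end{itemize}
\end{theorem}

The outliers used for part b) have covariates with exactly the clean distribution. A factor $\sqrt{\log n}$ of the same origin appears in finite-dimensional regression with clean Gaussian covariates (Diakonikolas \textsl{et al.}, 2026).

\subsection{The robust $BIC$ criterion}

We recall the procedure of Boente \textsl{et al.} (2020). Let $\rho_0$ and $\rho_1$ be bisquare functions with supremum one and tuning constants $c_0<c_1$, and let $0<b<1$. For $p=(p_1,p_2)$, let $\theta=(\beta,\eta)$ range over splines of a fixed order with equally spaced knots and dimensions $p_1$ and $p_2$, and write $r_i(\theta)$ for the residuals. The scale $s_n(\theta)$ solves
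\[
\sum_{i=1}^n\rho_0\big(r_i(\theta)/s_n(\theta)\big)=b\,(n-p_1-p_2),
\]
and $\wh\sigma_p=\min_\theta s_n(\theta)$. The $MM$-estimator $\wh\theta_p$ minimizes $\sum_i\rho_1(r_i(\theta)/\wh\sigma_p)$, and
\[
RBIC(p)=\log J_p+(p_1+p_2)\frac{\log n}{n},\qquad J_p=\wh\sigma_p^2\sum_{i=1}^n\rho_1\big(r_i(\wh\theta_p)/\wh\sigma_p\big).
\]
As in their simulations, we minimize $RBIC$ globally over a grid.

\begin{proposition}\label{prop:rbic}
Let $P_n\to\infty$ be integers with $P_n\le\sqrt{n/\log n}$. Assume that the grid lies in $\{p_1,p_2\le P_n\}$ and contains a pair with $p_2=P_n$. Let \ref{A1} hold, with $\beta_0=\eta_0=0$, uniform $z$, and standard normal or logistic errors. Let $Q$ be the point mass at $(y,X,z)=(M_n,0,0)$, where $M_n\to\infty$ arbitrarily fast. There are constants $c,C,\eps_1>0$ such that, if $C/P_n\le\eps\le\eps_1$, then with probability tending to one the selected estimator satisfies $|\wh\eta|\ge cM_n$ on a set of length at least $1/(2P_n)$.
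\end{proposition}

The prediction error is therefore arbitrarily large, although the truth belongs to every model in the grid. Clipping $\wh\eta$ at $\pm R$ still leaves an error of order at least $P_n^{-1/2}$. For $P_n\asymp\sqrt{n/\log n}$ this happens at $\eps\asymp\sqrt{\log n/n}$. At that level the estimator of Corollary~\ref{cor:price} retains the clean rate for every $s\in\cS$. For the upper limit $P_n\asymp n^{1/5}$ suggested by Boente \textsl{et al.} (2020), it happens at $\eps\asymp n^{-1/5}$.

\subsection{Comments on the assumptions}\label{sec:comments}

Assumption \ref{A1} holds in the simulation design of Boente \textsl{et al.} (2020), and their Remark 3.2 also takes $X$ centred and independent of $z$. Assumption \ref{A2} is a quantitative form of symmetric unimodality and requires no moments. The necessary conditions remain necessary in any larger model.

The lower bounds use only standard logistic errors, so they hold even when the error law is known to be logistic. If the errors are known to be standard normal, \eqref{eq:ii} remains necessary for the prediction and uniform losses after its right side is divided by $\sqrt{\log n}$. This is shown at the end of Section~\ref{sec:proofmain}.

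The benefit of a smooth design depends on outliers being added to the sample. If the data may come from any law within total variation distance $\eps$ of $P$, then Lemma~\ref{lem:hide}~a) makes \eqref{eq:ii} necessary with $t$ in place of $t\vee\alpha$, even for a known uniform design. So when $\alpha\ge s_+>s_-$, the adaptive rates under the two forms of contamination differ by a power of $\eps$.

\section{Conclusion}\label{sec:concl}

Under \ref{A1} to \ref{A4}, whether the smoothness can be learned from a contaminated sample at no cost in the rate depends on what is known about the scalar design. A method that is rate optimal on clean data for all bounded design densities must pay the price in Corollary~\ref{cor:price}. A method that also checks the design against a sufficiently smooth class can avoid it. For the slope, in the setting of Theorem~\ref{thm:slope}, no such check restores the minimax rates.

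Our estimators use $R$ and $\alpha$ and require a combinatorial search. We leave open whether a computationally efficient, scale equivariant procedure can attain the same profiles, and what happens when $X$ and $z$ are dependent.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $s$, $t$, $\eps$, $\delta$, $P$ or $Q$, and $n$ is always large. ``With high probability'' means with probability tending to one uniformly in $s$, $\eps$, $P$ and $Q$.

Label each observation as clean, that is, drawn from $P$, with probability $1-\eps$. Let $S_0$ be the set of clean indices, $n_0=|S_0|$ and $\mu=1-n_0/n$. By Chebyshev's inequality,
\begin{equation}\label{eq:labels}
n\mu\le2n\eps+\log n
\end{equation}
except with probability at most $1/(4\log n)$. For the upper bounds we condition on labels that satisfy \eqref{eq:labels}, so that $n_0\ge n/2$.

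\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We start with an interpolation inequality for a function that is controlled at only one point of each cell.

\begin{lemma}\label{lem:interp}
Let $0<t\le T$ and $\|h\|_{(t)}\le2R$. Let $K$ be a power of two, large in terms of $T$. Suppose that $\inf_I|h|\le b_I+d_I$ on each cell, where $b_I,d_I\ge0$ and $\|d\|_1\le\delta$. Then, with $C$ depending only on $T$ and $R$,
\[
\|h\|_q\le C\{K^{-t}+\|b\|_q+\delta^{(t+1/q)/(t+1)}\}.
\]
\end{lemma}

\begin{proof}
The case $\delta\ge1$ is trivial and the case $\delta=0$ follows by a limit, so let $0<\delta<1$. Put $k=\lceil t\rceil-1$. On any interval $J$, the function $h$ is within $2R|J|^t$ of a polynomial of degree at most $k$.

Group the cells into blocks of $K_0$ consecutive cells, where $K_0\ge2\lceil T\rceil$ is a fixed power of two. In each block choose $k+1$ pairwise non-adjacent cells, and a minimizer of $|h|$ in the closure of each. These points are at least $1/K$ apart. By Lagrange interpolation, $|h|$ is at most $C\{K^{-t}+\sum_I(b_I+d_I)\}$ on the block, where the sum is over its cells. Hence there are nonnegative functions $\wt b$ and $\wt d$ with
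\[
|h|\le\wt b+\wt d,\qquad\|\wt b\|_q\le C(K^{-t}+\|b\|_q),\qquad\|\wt d\|_1\le C\delta .
\]

Now divide $[0,1]$ into $m=\lceil\delta^{-1/(t+1)}\rceil$ equal intervals $J$, and let $\bar b$ equal the mean of $\wt b$ on each of them. Then $\|\bar b\|_q\le\|\wt b\|_q$. Equivalence of norms for polynomials gives, on $J$,
\[
|h|\le C\Big(m\int_J|h|+m^{-t}\Big)\le C\bar b+C\delta^{t/(t+1)} .
\]
The two pointwise bounds together give $|h|\le\wt b+C\bar b+\min\{\wt d,C\delta^{t/(t+1)}\}$. The last term has $L^1$ norm at most $C\delta$ and supremum at most $C\delta^{t/(t+1)}$. Its $L^q$ norm is therefore at most $C\delta^{(t+1/q)/(t+1)}$.
\end{proof}

For clean observations, $\zeta_i=y_i-\eta_0(z_i)=\langle X_i,\beta_0\rangle+e_i$ is symmetric and independent of $z_i$. Let $G$ be its distribution function. On $[-1/(2L),1/(2L)]$ its density is at least $L^{-1}\Prob\{|\langle X,\beta_0\rangle|\le1/(2L)\}\ge c$, because $\langle X,\beta_0\rangle$ is centred normal with variance at most $LR^2$. Hence
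\begin{equation}\label{eq:G}
G(x)-1/2\ge cx,\qquad0\le x\le2R .
\end{equation}
Put $F(I)=\int_If_0$ and
\[
Z_I=\frac Kn\sup_x\big|\#\{i\in S_0:z_i\in I,\ \zeta_i\le x\}-n_0F(I)G(x)\big| .
\]

\begin{lemma}\label{lem:counts}
With high probability, $\|Z\|_q\le6\sqrt{K/N}$ for every $K\in\cK$.
\end{lemma}

\begin{proof}
Let $N_I$ be the number of clean design points in $I$, and put
\[
Y_I=\sup_x\big|\#\{i\in S_0:z_i\in I,\ \zeta_i\le x\}-N_IG(x)\big| .
\]
Then $nZ_I/K\le Y_I+|N_I-n_0F(I)|$. Given the design, the $Y_I$ are independent and satisfy $\Prob(Y_I>x\sqrt{N_I})\le2\exp(-2x^2)$ (Massart, 1990). Note also that $n/K$ exceeds a positive power of $n$ for $K\in\cK$.

Let $q=\infty$. By Bernstein's inequality and the preceding bound, $|N_I-n_0F(I)|\le4\sqrt{n\log n/K}$ and $Y_I\le2\sqrt{n\log n/K}$, except with probability at most $4n^{-2}$. There are at most $n$ cells over all levels, so a union bound gives the claim.

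Let $q=2$. Given the design, $\E Y_I^2\le N_I$ and $\E Y_I^4\le N_I^2$. Chebyshev's inequality gives
\[
\Prob\Big(\sum_IY_I^2>2n\Big)\le n^{-2}\,\E\sum_IN_I^2\le3/K .
\]
Next, $\sum_I(N_I-n_0F(I))^2=\sum_{i,j\in S_0}H(z_i,z_j)$, where
\[
H(z,z')=\sum_I\big(\mathbb I_I(z)-F(I)\big)\big(\mathbb I_I(z')-F(I)\big).
\]
Each diagonal term is at most 2. The kernel $H$ is the doubly centred indicator that $z$ and $z'$ share a cell. So the off-diagonal sum has mean zero and variance at most $2n^2\sum_IF(I)^2\le4n^2/K$, and the whole sum exceeds $3n$ with probability at most $4/K$. Consequently $\|Z\|_2^2\le10K/n$ except with probability $7/K$. Finally, $\sum_{K\in\cK}1/K\to0$.
\end{proof}

The following comparison is the core of the upper bound.

\begin{lemma}\label{lem:compare}
On the event of Lemma~\ref{lem:counts}, the candidate $(s,\eps,\eta_0,f_0,S_0)$ is admissible. Moreover, every admissible candidate $(s',\delta,\eta,f,S)$ satisfies, with $t=s\wedge s'$,
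\[
\|\eta-\eta_0\|_q\le C\{v_n(t)+w(t,\eps\wedge\delta)+w(t\vee\alpha,\eps\vee\delta)\}.
\]
\end{lemma}

\begin{proof}
Since $G(0)=1/2$, the true candidate has $|E_I^\pm|\le2Z_I$. Together with \eqref{eq:labels}, this proves the first assertion.

For the second, work at the level $K=K(t)$, where $K^{-t}+\sqrt{K/N}\le Cv_n(t)$. Let $h=\eta-\eta_0$, so that $\|h\|_{(t)}\le2R$, and put $a_I=\inf_I|h|$. Define $\mu'=1-|S|/n$ and
\[
\lambda_I=(1-\mu)(f_0)_I,\qquad\lambda'_I=(1-\mu')f_I,\qquad\xi_I=2Z_I+|E_I^+|+|E_I^-| .
\]
Then $\lambda_I\ge1/4$, and $\|\xi\|_q\le Cv_n(t)$ by \eqref{eq:adm}. Count the discarded clean points and the retained outliers by
\[
d_I=\frac Kn\#\{i\in S_0\setminus S:z_i\in I\},\qquad o_I=\frac Kn\#\{i\in S\setminus S_0:z_i\in I\}.
\]
These satisfy $\|d\|_1\le\mu'$ and $\|o\|_1\le\mu$.

Suppose that $a_I>0$, so that $h$ has constant sign on $I$. If $h\ge a_I$ on $I$, every clean observation in $I$ with $\zeta_i\le a_I$ satisfies $y_i\le\eta(z_i)$. Therefore
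\[
U_I^-\ge\lambda_IG(a_I)-2Z_I-d_I,\qquad U_I^+\le\lambda_I\{1-G(a_I)\}+2Z_I+o_I .
\]
If $h\le-a_I$ on $I$, the symmetry of $G$ gives the same bounds with $U_I^+$ and $U_I^-$ interchanged. Substituting $U_I^\pm=\lambda_I'/2+E_I^\pm$ and using \eqref{eq:G}, we obtain in either case
\[
ca_I\le\tfrac12(\lambda_I'-\lambda_I)+\xi_I+d_I,\qquad ca_I\le\tfrac12(\lambda_I-\lambda_I')+\xi_I+o_I .
\]
Adding these inequalities, or taking the better of the two, gives
\begin{align}
ca_I&\le\xi_I+d_I+o_I,\label{eq:sum}\\
ca_I&\le\xi_I+|\lambda_I'-\lambda_I|+d_I\wedge o_I .\label{eq:min}
\end{align}
Both also hold when $a_I=0$. Put $\bar\mu=\mu\vee\mu'$. If $\alpha\le t$, Lemma~\ref{lem:interp} and \eqref{eq:sum} yield $\|h\|_q\le C\{v_n(t)+w(t,\bar\mu)\}$.

Now let $\alpha>t$, and put $u=f-f_0$. Comparing the numbers of points of $S$ and of $S_0$ in $I$, and using $f,f_0\le2$, we get
\[
|\lambda_I'-\lambda_I|\le\xi_I+d_I+o_I,\qquad|\lambda_I'-\lambda_I-u_I|\le4\bar\mu .
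\]
If $\alpha<\infty$, then $\|u\|_{(\alpha)}\le2R$ and $\inf_I|u|\le|u_I|\le\xi_I+4\bar\mu+d_I+o_I$. As $\bar\mu\le w(\alpha,\bar\mu)$, Lemma~\ref{lem:interp} gives $\|u\|_q\le C\{v_n(t)+w(\alpha,\bar\mu)\}$. If $\alpha=\infty$, then $u=0$. In both cases
\[
\|\lambda'-\lambda\|_q\le\|u\|_q+4\bar\mu\le C\{v_n(t)+w(\alpha,\bar\mu)\}.
\]
Apply Lemma~\ref{lem:interp} to \eqref{eq:min}, noting that $\|d\wedge o\|_1\le\mu\wedge\mu'$. We conclude that, for every $\alpha$,
\[
\|h\|_q\le C\{v_n(t)+w(t,\mu\wedge\mu')+w(t\vee\alpha,\mu\vee\mu')\}.
\]
Finally, $\mu\le2\eps+\log n/n$ and $\mu'\le2\delta+\log n/n$. The claim follows because $w(r,\cdot)$ is increasing and subadditive, and $w(r,\log n/n)\le v_n(t)$ for $r\ge t$.
\end{proof}

\begin{lemma}\label{lem:slope}
With high probability, for every power of two $K$,
\[
1\wedge\|\wt\beta-\beta_0\|_\Gamma\le C_0\Big\{\|\beta_0-\Pi_K\beta_0\|_\Gamma+\sqrt{(K+\log n)/n}+\eps\Big\},
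\]
where $C_0$ depends only on $R$, $L$ and $s_+$.
\end{lemma}

\begin{proof}
Let $T(\beta,u,x)$ be the expectation under $P$ of a summand of $T_n$. For $\beta,u\in V_K$, that summand is a difference of two indicators of intersections of two half-spaces in dimension $O(K)$. These sets have Vapnik--Chervonenkis dimension $O(K)$. So the expected supremum of the centred clean sum, divided by $n$, is at most $C\sqrt{K/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). By the bounded differences inequality, the supremum exceeds $A\sqrt{(K+\log n)/n}$ with probability at most $\exp(-K)/n$, provided $A$ is large. Summing over $K$ and accounting for the outliers, we obtain with high probability
\begin{equation}\label{eq:T}
|T_n(\beta,u,x)-T(\beta,u,x)|\le\pen(\beta)\vee\pen(u)+2\mu\qquad\text{for all }\beta,u\in V,\ x\in\mathbb R .
\end{equation}

The variable $W=\eta_0(z)+e$ is independent of $X$, and its survival function $\bar G$ is $L$-Lipschitz. We have
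\[
T(\beta,u,x)=\E\big[\sgn\langle X,u\rangle\,\bar G(x+\langle X,\beta-\beta_0\rangle)\big],
\]
so $|T(\beta,u,x)|\le L\|\beta-\beta_0\|_\Gamma$. Put $\beta^*=\Pi_K\beta_0$, $\Delta=\|\beta^*-\beta_0\|_\Gamma$ and $p^*=A\sqrt{(K+\log n)/n}$. By \eqref{eq:T},
\[
D_n(\beta^*)\le L\Delta+3p^*+2\mu .
\]

Next take $u=\beta^*-\wt\beta$, regarded as fixed, and let $U=\langle X,u\rangle$. The symmetry of $U$ gives
\[
T(\wt\beta,u,x)\ge\E[\sgn(U)\,\bar G(x-U)]-L\Delta=\tfrac12\Prob(|W-x|<|U|)-L\Delta .
\]
Since $\Prob(|W|\le R+1)\ge2/L^2$ and $U$ is centred normal,
\[
\int_{-R-2}^{R+2}\Prob(|W-x|<|U|)\,dx\ge\frac4{L^2}\,\E(1\wedge|U|)\ge c\,(1\wedge\|u\|_\Gamma).
\]
Also $\pen(u)\le\pen(\wt\beta)\vee p^*$, because the spaces $V_K$ are nested. Taking the supremum over $x$ and using \eqref{eq:T}, we find
\[
D_n(\wt\beta)\ge c\,(1\wedge\|u\|_\Gamma)-L\Delta-2p^*-2\mu .
\]
The result follows from $D_n(\wt\beta)\le D_n(\beta^*)+1/n$, from \eqref{eq:labels}, and from $\|\wt\beta-\beta_0\|_\Gamma\le\|u\|_\Gamma+\Delta$.
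\end{proof}

We fix $\eps_0=\min\{1/5,1/(2C_0)\}$. The minimum with 1 in Lemma~\ref{lem:slope} can then be dropped whenever the first two terms in braces tend to zero.

For the lower bounds, $g$ is the standard logistic density, which satisfies \ref{A2}. Since $|(\log g)'|\le1$ and $|(\log g)''|\le1/2$,
\begin{equation}\label{eq:logistic}
g(y-a)\ge\exp(-|a|)\,g(y),\qquad KL\big(g(\cdot-a),g\big)\le a^2/4 .
\end{equation}
Fix $\Gamma\in\cG$, and let $P_{h,f}$ be the clean law with $\beta_0=0$, $\eta_0=h$ and design density $f$. Let $\varphi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\varphi\le1$, and let $\kappa>0$ be a sufficiently small constant.

\begin{lemma}\label{lem:hide}
Let $t\in\cS$ and $0<\eps\le\eps_0$.
\begin{itemize}
\item[a)] There is $h\in\cH_t$ with $\|h\|_q\ge c\,w(t,\eps)$ such that $P_{h,1}$ and $P_{0,1}$ are at total variation distance at most $\eps$.
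\item[b)] There are $h\in\cH_t$ with $\|h\|_q\ge c\,w(t\vee\alpha,\eps)$, $f\in\cF_\alpha$, and a law $Q$ such that $P_{h,f}=(1-\eps)P_{0,1}+\eps Q$.
\end{itemize}
\end{lemma}

\begin{proof}
For finite $r$, put $\omega=\eps^{1/(r+1)}$ and $h(z)=\kappa\omega^r\varphi(z/\omega)$. Uniformly for $r$ in a bounded set,
\[
\|h\|_{(r)}\le C\kappa,\qquad0\le h\le\kappa,\qquad\int h\le\kappa\eps,\qquad\|h\|_q=\kappa\|\varphi\|_q\,w(r,\eps).
\]
For a), take $r=t$. By \eqref{eq:logistic} the total variation distance is at most $\int h\le\eps$.

For b) with $\alpha<\infty$, take $r=t\vee\alpha$ and $f=1+2h-2\int h$. For small $\kappa$ we have $h\in\cH_t$ and $f\in\cF_\alpha$. Since $1+2h\ge\exp(h)$,
\begin{equation}\label{eq:dom}
f\exp(-h)\ge\Big(1-2\int h\Big)(1+2h)\exp(-h)\ge1-\eps .
\end{equation}
For $\alpha=\infty$, take $h=\kappa\eps\varphi$ and $f=1$, so that again $f\exp(-h)\ge1-\eps$. In both cases \eqref{eq:logistic} gives $P_{h,f}\ge(1-\eps)P_{0,1}$. The difference is a nonnegative measure of mass $\eps$, which defines $\eps Q$.
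\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textsl{Sufficiency.} On the event of Lemma~\ref{lem:counts} the true candidate is admissible, and the infimum of $\Psi_n$ is positive by \eqref{eq:i}. So the selected pair $(\wh s,\wh\delta)$ exists and satisfies $\Psi_n(\wh s,\wh\delta)\le2\Psi_n(s,\eps)$.

Consider the two pairs $(s,\eps)$ and $(\wh s,\wh\delta)$. One of them has first entry $t=s\wedge\wh s$, and \eqref{eq:i} applied to it gives
\[
v_n(t)+w(t,\eps\wedge\wh\delta)\le C\Psi_n(s,\eps).
\]
One of them, possibly the same, has second entry $\eps\vee\wh\delta$. Applying \eqref{eq:ii} to these two pairs gives
\[
w(t\vee\alpha,\eps\vee\wh\delta)\le C\Psi_n(s,\eps).
\]
By Lemma~\ref{lem:compare}, $\|\wh\eta-\eta_0\|_q\le C\Psi_n(s,\eps)$. This settles the uniform loss.

For the prediction loss, Taylor's formula gives $\|\beta_0-\Pi_K\beta_0\|_\Gamma\le\sqrt L\,RK^{-s}$. Lemma~\ref{lem:slope} with $K=K(s)$ then gives $\|\wt\beta-\beta_0\|_\Gamma\le C\{v_n(s)+\eps\}\le C\Psi_n(s,\eps)$. Since $f_0\le2$, the bound on $\pi$ follows.

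\textsl{Necessity of \eqref{eq:ii}.} Both losses are at least $\|\wh\eta-\eta_0\|_q/\sqrt2$. Let $\eps>0$. The law $P_{h,f}$ in Lemma~\ref{lem:hide}~b) belongs to $\cP_t$ and is trivially a $\delta$-contamination of itself. It is also an $\eps$-contamination of $P_{0,1}\in\cP_s$. If $\Psi_n$ is attainable, then under this one law the events
\[
\|\wh\eta-h\|_q\le C\Psi_n(t,\delta),\qquad\|\wh\eta\|_q\le C\Psi_n(s,\eps)
\]
both have probability greater than $1/2$. They intersect, and the triangle inequality gives \eqref{eq:ii}.

\textsl{Necessity of \eqref{eq:i}.} Take $h$ from Lemma~\ref{lem:hide}~a) with $t=s$. The measure $(1-\eps)(P_{h,1}\vee P_{0,1})$ has mass at most one. Any probability measure above it is an $\eps$-contamination of both laws, as in Chen \textsl{et al.} (2018). The preceding argument gives $\Psi_n(s,\eps)\ge c\,w(s,\eps)$.

The bound $\Psi_n(s,\eps)\ge c\,v_n(s)$ is classical, and we recall its proof to check uniformity in $s$. Suppose that $M+1$ parameters are pairwise at distance at least $2d$, and that each sample law has Kullback--Leibler divergence at most $(\log M)/16$ from the first. Then, for large $M$, every estimator errs by at least $d$ with probability at least $1/2$ under one of them (Tsybakov, 2009, Theorem 2.5).

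Take clean data, a uniform design, $K=K(s)$ and the bumps $\kappa K^{-s}\varphi(Kz-j)$, $0\le j<K$. For $q=\infty$, use zero and the $K$ single bumps. By \eqref{eq:logistic} the divergences are at most $\kappa^2\log n$, while $\log K\ge c\log n$. For $q=2$, the Varshamov--Gilbert bound provides zero and at least $2^{K/8}$ sums of bumps, any two of which differ in at least $K/8$ bumps. The divergences are at most $\kappa^2nK^{-2s}\le\kappa^2K$. In both cases the separation is at least $c\kappa\,v_n(s)$, and the functions lie in $\cH_s$ for small $\kappa$. This proves \eqref{eq:i}.
\end{proof}

We now justify the comment on normal errors in Section~\ref{sec:comments}. Keep $f$ as in Lemma~\ref{lem:hide}~b) and use the regression function $h/(3\sqrt{\log n})$. Call the resulting law $P_1$, and let $P_0$ be the normal counterpart of $P_{0,1}$. On $|y|\le2\sqrt{\log n}$ the ratio of the shifted normal density to the centred one is at least $\exp(-h)$, so $P_1\ge(1-\eps)P_0$ there by \eqref{eq:dom}. Thus $((1-\eps)P_0-P_1)_+$ has mass at most $2n^{-2}$. With $Q$ proportional to $(P_1-(1-\eps)P_0)_+$, the laws $(1-\eps)P_0+\eps Q$ and $P_1$ are within total variation distance $2n^{-2}$. Their $n$-fold products are within $2/n$, and the two-event argument still applies.

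\subsection{Proofs of Theorem~\ref{thm:slope} and Corollaries~\ref{cor:full} and \ref{cor:price}}

Write $\|\cdot\|_*=\|\cdot\|_{\Gamma_*}$.

\begin{lemma}\label{lem:scale}
If $h$ has mean zero on each of $K$ equal cells, then $\|h\|_*\le C\|h\|_2/K$. If $t\in\cS$ and $\|h\|_{(t)}\le2R$, then
\[
\|h-\Pi_Kh\|_*\le CK^{-t-1},\qquad\|h\|_2\le C\|h\|_*^{t/(t+1)} .
\]
\end{lemma}

\begin{proof}
We have $\|u\|_{H^1}^2=\sum_j\{1+\pi^2(j-1)^2\}\langle u,\phi_j\rangle^2$. Hence $\|h\|_*$ is equivalent to $\sup\{\langle h,u\rangle:\|u\|_{H^1}\le1\}$. Poincar\'e's inequality on each cell gives the first claim. The second follows, since $h-\Pi_Kh$ has zero cell means and $L^2$ norm at most $2RK^{-t}$.

For $p\in V_K$, let $u(x)=p(x)\sin^2(\pi Kx)$. Then $u\in H^1$, and by scaling $\langle p,u\rangle\ge c\|p\|_2^2$ and $\|u\|_{H^1}\le CK\|p\|_2$. So $\|p\|_2\le CK\|p\|_*$. Applied to $p=\Pi_Kh$, this yields $\|h\|_2\le C(K\|h\|_*+K^{-t})$. If $0<\|h\|_*\le1$, choose $K\asymp\|h\|_*^{-1/(t+1)}$. Otherwise the last claim is trivial.
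\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
The formula for $\Psi_n^*$ is proved below together with Corollary~\ref{cor:price}.

\textsl{Sufficiency in a).} Lemmas~\ref{lem:slope} and \ref{lem:scale}, with $K\asymp n^{1/(2s+3)}$, give $\|\wt\beta-\beta_0\|_*\le C_1\{\beps(s)+\eps\}$ with high probability, for a fixed constant $C_1$. Consider the triples $(t,\delta,\beta)$ with $t\in\cS$, $\delta\in[0,\eps_0]$, $\beta\in\cH_t$ and $\|\wt\beta-\beta\|_*\le C_1\{\beps(t)+\delta\}$. Let $(\wh s,\wh\delta,\wh\beta)$ minimize $\Psi_n(t,\delta)$ among them to within a factor 2, and set $\wh\beta=0$ if there is none. With high probability the true triple is eligible. Then, with $t=s\wedge\wh s$, Lemma~\ref{lem:scale} gives
\[
\|\wh\beta-\beta_0\|_2\le C\{\beps(t)+\eps\vee\wh\delta\}^{t/(t+1)}\le C\{v_n(t)+w(t,\eps\vee\wh\delta)\}.
\]
As in Theorem~\ref{thm:main}, the two conditions bound this by $C\Psi_n(s,\eps)$.

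\textsl{Necessity in a).} Take $\eta_0=0$, uniform $z$ and logistic errors. Let $P_0$ have slope zero and covariance $\Gamma_*$. For $\eps>0$ put
\[
j=\lceil\eps^{-1/(t+1)}\rceil,\qquad h=\kappa j^{-t}\phi_j,\qquad\xi=j\langle X,\phi_j\rangle .
\]
For small $\kappa\le1/2$ we have $h\in\cH_t$, $\|h\|_2\ge c\,w(t,\eps)$ and $|\langle X,h\rangle|\le\kappa\eps|\xi|$. Under $P_0$ the variable $\xi$ is standard normal. Let $P_1$ have slope $h$ and the covariance obtained by dividing the $j$th eigenvalue of $\Gamma_*$ by $1-\eps$. Then $P_1\in\cP_t$ and, by \eqref{eq:logistic},
\[
\frac{dP_1}{dP_0}\ge\sqrt{1-\eps}\,\exp\Big(\frac{\eps\xi^2}2-\eps|\xi|\Big)\ge\sqrt{1-\eps}\,\exp(-\eps/2)\ge1-\eps .
\]
Thus $P_1$ is an $\eps$-contamination of $P_0$, and the two-event argument gives $\Psi_n(t,\delta)+\Psi_n(s,\eps)\ge c\,w(t,\eps)$. The case $(t,\delta)=(s,\eps)$ gives the contamination term of \eqref{eq:i}.

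For the sampling term, repeat the Varshamov--Gilbert construction with the slopes $\kappa K^{-s}\varphi'(Kx-j)$, $0\le j<K$, where $K=\lceil n^{1/(2s+3)}\rceil$. Their sums have zero cell means. By Lemma~\ref{lem:scale} and \eqref{eq:logistic}, the divergences are at most $C\kappa^2nK^{-2s-2}\le C\kappa^2K$, and the separation is at least $c\kappa\,v_n(s)$.

\textsl{Part b).} Define $j$, $h$ and $\xi$ as above with $\eps/\sqrt{\log n}$ in place of $\eps$. Let $P_1$ have slope $h$ and covariance $\Gamma_*$. Let $P_1'$ have the same covariates and the response
\[
y=\langle X,h\rangle\,\mathbb I\{|\xi|\le2\sqrt{\log n}\}+e .
\]
This regression function is bounded by $\eps$, so $P_1'\ge(1-\eps)P_0$ by \eqref{eq:logistic}. The $n$-fold products of $P_1$ and $P_1'$ are within total variation distance $2/n$. The two-event argument gives the stated inequality. The profile $v_n+w$ violates it at $t=s_-$, $\delta=0$, $s=s_+$ and $\eps=n^{-1/4}$.
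\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
If $\alpha\ge s_+$, then $w(t\vee\alpha,\eps)\le w(s,\eps)$, so \eqref{eq:ii} holds for $v_n+w$. If $\alpha<s_+$, it fails at $t=s_-$, $\delta=0$, $s=s_+$ and $\eps=1/\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price} and of the formula in Theorem~\ref{thm:slope} a)]
For the slope loss, read $\alpha=0$ and $s_\alpha=s_-$ throughout. In both cases we can write
\[
w(t,\eps)=\eps^{\vartheta(t)},\qquad\beps(t)=n^{-\gamma(t)},\qquad v_n(t)=w(t,\beps(t)).
\]
Here $\vartheta$ is positive, increasing and 1-Lipschitz on $(0,\infty)$, while $\gamma<1/2$ and $\gamma'\ge c$ on $\cS$. Let $\tau$ be the point of $[s_\alpha,s_+]$ at which $\beps$ is closest to $\eps$, and define
\[
\Psi_n^*(s,\eps)=v_n(s\wedge\tau)+w(s\wedge\tau,\eps).
\]
When $\beps(\tau)=\eps$, the value $v_n(\tau)$ equals $n^{-1/2}\exp\{\frac12\sqrt{\log n\log(n\eps^2)}\}$ for the prediction loss and $n\eps^3$ for the slope loss. This gives the displayed orders. The profile satisfies \eqref{eq:i}, and it is clean-optimal because $\tau=s_+$ at $\eps=0$.

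To check \eqref{eq:ii}, put $r=t\vee\alpha\in[s_\alpha,s_+]$. If $r\ge\tau$, then $w(r,\eps)\le w(\tau,\eps)\le\Psi_n^*(s,\eps)$. If $r<\tau$, then $\tau>s_\alpha$ and $\eps\le\beps(\tau)<\beps(r)$. In that case $w(r,\eps)\le v_n(r)\le v_n(t)\le\Psi_n^*(t,\delta)$. So $\Psi_n^*$ is attainable.

Now let $\Psi_n$ be attainable and clean-optimal. For $s\le\tau$, the bound $\Psi_n\ge c\Psi_n^*$ is \eqref{eq:i}. For $s>\tau$ we have $\eps\ge\beps(\tau)\ge1/n$, and hence $\Psi_n^*(s,\eps)\le2w(\tau,\eps)$. Put $t=\tau+M/\log n$, where $M$ is a large constant. Then
\[
w(t,\eps)\ge\eps^{t-\tau}w(\tau,\eps)\ge\exp(-M)\,w(\tau,\eps),
\]
so it suffices to prove that $\Psi_n(s,\eps)\ge c\,w(t,\eps)$. If $t\ge s$, this follows from \eqref{eq:i}. If $t<s$, then $t\in\cS$, $t\ge\alpha$ and
\[
w(t,\eps)/v_n(t)\ge\{\beps(\tau)/\beps(t)\}^{\vartheta(t)}\ge\exp(cM).
\]
For large $M$, the term $\Psi_n(t,0)\le Cv_n(t)$ is at most half of the right side of \eqref{eq:ii} with $\delta=0$. The required bound follows.
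\end{proof}

\subsection{Proof of Proposition~\ref{prop:rbic}}

Let $\sigma_0$ solve $\E\rho_0(e/\sigma_0)=b$, and put $\cV=[\sigma_0/2,2\sigma_0]$ and $H_j(\sigma)=\sum_{i\in S_0}\rho_j(e_i/\sigma)$. We first bound the gain from overfitting the clean observations.

\begin{lemma}\label{lem:overfit}
With probability tending to one, for all splines $\theta$ of dimensions at most $P_n$, all $\sigma\in\cV$ and $j=0,1$,
\[
\sum_{i\in S_0}\rho_j(r_i(\theta)/\sigma)\ge H_j(\sigma)-Cn/P_n .
\]
\end{lemma}

\begin{proof}
Fix $j$ and the dimensions. Let $\phi=\rho_j((e-x)/\sigma)-\rho_j(e/\sigma)$, where $x=\langle X,\beta\rangle+\eta(z)$. Then $|\phi|\le1$ and $\phi^2\le C(1\wedge x^2)$. The conditional mean of $\phi$ is an even function of $x$ that vanishes at zero. Its derivative is
\[
\frac1\sigma\int_0^\infty\rho_j'(u/\sigma)\{g(u-x)-g(u+x)\}\,du .
\]
This is positive for $x>0$ and has positive slope at zero. By compactness of $\cV$, the conditional mean is at least $c(1\wedge x^2)$. Hence $\E\phi\ge2a\,\E\phi^2$ for some constant $a\in(0,1]$.

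The functions $(e-x)/\sigma$ and $e/\sigma$ lie in a vector space of dimension at most $2P_n+1$, and $\rho_j$ is a sum of two bounded monotone functions. So, under any empirical measure, the class of all $\phi$ has an $L^1$ net of radius $1/n$ and size at most $n^{CP_n}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

We use offset symmetrization, as in Liang \textsl{et al.} (2015). Put $\chi=\phi-a\phi^2$, so that $|\chi|\le2|\phi|$ and $\E\chi\ge a\,\E\phi^2$. With sums over $S_0$,
\[
Y:=\sup_\phi\sum_i(-\phi_i)\le\sup_\phi\sum_i\big(\E\chi-\chi_i-a\phi_i^2-a\,\E\phi^2\big).
\]
Introduce an independent copy of the sample and independent random signs $\varsigma_i$. The inequalities of Jensen and Cauchy--Schwarz give
\[
\E\exp(\lambda Y)\le\E\exp\Big\{2\lambda\sup_\phi\sum_i(\varsigma_i\chi_i-a\phi_i^2)\Big\}.
\]
For $\lambda=a/4$ and fixed $\phi$, the expectation over the signs is at most $\exp\{(8\lambda^2-2\lambda a)\sum_i\phi_i^2\}=1$. Passing to the net changes the exponent by a bounded amount, so $\E\exp(\lambda Y)\le Cn^{CP_n}$. Markov's inequality and a union bound over $j$ and the dimensions give $Y\le CP_n\log n\le Cn/P_n$.
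\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rbic}]
Let $m=n-n_0$. With probability tending to one, the conclusion of Lemma~\ref{lem:overfit} holds and $n\eps/2\le m\le2n\eps$. By the uniform law of large numbers we may also assume that $-H_0'\ge cn$ on $\cV$. If $\eps_1$ is small, we may further assume that
\[
H_0(2\sigma_0)+m<b(n-2P_n),\qquad H_0(\sigma_0/2)>(b+c)n .
\]
The first inequality gives $s_n(0)\le2\sigma_0$. The second, with Lemma~\ref{lem:overfit}, gives $s_n(\theta)\ge\sigma_0/2$ for all $\theta$. Hence $\wh\sigma_p\in\cV$ for every $p$ in the grid.

Let $p^*$ be a grid point with second coordinate $P_n$, and write $\wh\sigma_*=\wh\sigma_{p^*}$. Let $B_1$ be the first $B$-spline of that basis. It equals one at zero and vanishes outside the first knot interval, which contains at most $Cn/P_n$ clean points with probability tending to one. The pair $\theta^*=(0,M_nB_1)$ fits all the outliers exactly, so
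\begin{equation}\label{eq:attack}
\sum_{i=1}^n\rho_j(r_i(\theta^*)/\sigma)\le H_j(\sigma)+Cn/P_n,\qquad\sigma\in\cV,\ j=0,1 .
\end{equation}
Since $\wh\sigma_*\le s_n(\theta^*)$, the scale equation and \eqref{eq:attack} give $H_0(\wh\sigma_*)\ge bn-Cn/P_n$. For any $p$, the scale equation and Lemma~\ref{lem:overfit} give $H_0(\wh\sigma_p)\le bn+Cn/P_n$. Therefore $\wh\sigma_*\le\wh\sigma_p+C/P_n$.

The function $\Lambda(\sigma)=\sigma^2H_1(\sigma)$ is $Cn$-Lipschitz on $\cV$. It is non-decreasing, because $\rho_1(u)/u^2$ is non-increasing in $|u|$. By \eqref{eq:attack},
\[
J_{p^*}\le\Lambda(\wh\sigma_*)+Cn/P_n\le\Lambda(\wh\sigma_p)+Cn/P_n .
\]
Suppose that $|\wh\eta_p(0)-M_n|>2c_1\sigma_0$. Then every outlier has loss one in model $p$, and Lemma~\ref{lem:overfit} gives
\[
J_p\ge\Lambda(\wh\sigma_p)-Cn/P_n+\sigma_0^2m/4 .
\]
Thus $J_p-J_{p^*}\ge n(c\eps-C/P_n)$, which is positive when $\eps P_n$ is large. We also have $J_p\le4\sigma_0^2n$ and $\log J_p-\log J_{p^*}\ge(J_p-J_{p^*})/J_p$, and the penalty of $p^*$ is at most $2/P_n$. It follows that $RBIC(p)-RBIC(p^*)\ge c\eps-C/P_n>0$ when $\eps P_n$ exceeds a suitable constant, so $p$ is not selected.

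The selected estimator therefore satisfies $\wh\eta(0)\ge M_n-2c_1\sigma_0$. It is a polynomial of bounded degree on its first knot interval, whose length is at least $1/P_n$. By Remez's inequality, $|\wh\eta|\ge cM_n$ on at least half of that interval.
\end{proof}

\section*{References}
\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \textsl{Inventiones Mathematicae}, \textbf{207}.
\item Bertsekas, D. and Shreve, S. (1978). \textsl{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\item Boente, G., Salibi\'an-Barrera, M. and Vena, P. (2020). Robust estimation for semi-functional linear regression models. arXiv:2006.16156.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textsl{Annals of Statistics}, \textbf{46}.
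\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \textsl{Annals of Statistics}, \textbf{29}.
\item Devroye, L. and Lugosi, G. (2001). \textsl{Combinatorial Methods in Density Estimation}. Springer.
\item Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Donoho, D. (1988). One-sided inference about functionals of a density. \textsl{Annals of Statistics}, \textbf{16}.
\item Du, S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.
\item D\"umbgen, L. and Johns, R. (2004). Confidence bands for isotonic median curves using sign tests. \textsl{Journal of Computational and Graphical Statistics}, \textbf{13}.
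\item Gao, C. (2020). Robust regression via multivariate regression depth. \textsl{Bernoulli}, \textbf{26}.
\item Lepski, O. (1991). Asymptotically minimax adaptive estimation I: upper bounds. Optimally adaptive estimates. \textsl{Theory of Probability and its Applications}, \textbf{36}.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \textsl{Conference on Learning Theory}.
\item Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. \textsl{Electronic Journal of Statistics}, \textbf{13}.
\item Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textsl{Annals of Probability}, \textbf{18}.
\item Rousseeuw, P. and Hubert, M. (1999). Regression depth. \textsl{Journal of the American Statistical Association}, \textbf{94}.
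\item Tsybakov, A. (2009). \textsl{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. and Wellner, J. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer.
\item Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. \textsl{Proceedings of the AAAI Conference on Artificial Intelligence}, \textbf{38}.
\end{description}

\end{document}
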